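# The Memory–Sample Tradeoff of Global Contrastive Learning: Small Batch Does Harm Performance

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning methods keep a large batch, a large dictionary, or statistics for each example. We ask how much memory is necessary. We consider all algorithms that read $N$ random positive pairs and keep $S$ bits between consecutive pairs, with no limit on computation. Suppose that the encoder has $d$ parameters, an example has $O(d)$ bits, and the temperature is $\tau$. Write $B=S/d$. On well-conditioned problems, the minimax squared gradient norm of the global contrastive objective is
$$\frac1N\Big(\frac{e^{1/\tau}}{B}+e^{1/(4\tau)}\Big),$$
up to factors polynomial in $1/\tau$ and $\ln N$, whenever $B\gtrsim\ln N$ and $N\ge e^{1/\tau}\min\{B,e^{3/(4\tau)}\}$. The number of examples needed is therefore inversely proportional to the batch size until the batch size reaches about $e^{3/(4\tau)}$. No moving average, queue, sketch or learned normalizer avoids this cost. The lower bound also holds for a finite dataset read in reshuffled epochs, and it applies to SimCLR, MoCo and SogCLR. A simple dictionary of anchors attains the upper bound.

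## 1 Introduction

Contrastive learning trains an encoder so that two views of one image are more similar than views of different images. The loss of each anchor involves the whole data distribution through a softmax. In practice this takes memory. SimCLR [1] and CLIP [2] use batches of thousands of examples, and MoCo [3] keeps a long queue of embeddings.

Yuan et al. [4] studied this issue as an optimization problem. They introduced the global contrastive objective and an algorithm, SogCLR, that tracks one scalar per image. They proved convergence guarantees with no error floor caused by the batch size, and concluded that a small batch does not harm performance.

Their bound on the number of examples, of order $n/(B\epsilon^4)$ for $n$ images and batch size $B$, still worsens as the batch shrinks. For an ordinary well-conditioned expected loss, stochastic gradient descent is statistically optimal with a batch of one. Can some algorithm achieve the same for the contrastive loss?

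We show that none can, and we determine the cost of a small batch. Our contributions are as follows.

- We prove a lower bound for every algorithm with $Bd$ bits of memory. On datasets of $n\le e^{1/\tau-2}$ images, its worst-case squared gradient norm after $T$ epochs is $\Omega(\tau^2/(BT\ln^2n))$ for $B\ge1$. This holds for arbitrarily large $d$, so it is not made vacuous by a model that is itself large.
- We prove that unlimited memory still leaves an error of order $\tau^2e^{1/(4\tau)}/N$.
- We give a gradient estimator that stores $B$ anchors and streams negatives past them. Its guarantee holds for every encoder with bounded similarity gradients and does not depend on the dataset size.
- Together these give the minimax rate in the abstract. Memory comparable to the model size costs a factor of about $e^{3/(4\tau)}$ in examples, even on strongly convex problems.

To our knowledge, these are the first lower bounds for contrastive optimization that restrict only the memory and the number of examples.

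## 2 Related Work

**Global contrastive loss.** Wang and Isola [5] studied the population form of the loss. After [4], its optimization was treated as a coupled compositional problem [6, 7]. General debiasing methods for nested expectations also apply [8, 9]. Other approaches sample negatives by Markov chains [10], learn the normalizers with a network [11], or update them by mirror descent [12]. The lower bounds that we know in this literature concern a specific oracle or family of updates, as in [12].

**Learning with bounded memory.** Memory–sample tradeoffs are known for parity learning [13] and regression [14]. Closest to our work are results on scalar properties of a distribution on $k$ symbols: collision probability [15], uniformity [16] and entropy [17, 18]. In particular, the recent paper [18] determines the sample complexity of streaming entropy estimation, which at high accuracy and small memory is of order $k/(S\epsilon^2)$ up to logarithms. For one-hot embeddings, the value of the contrastive loss is closely related to entropy, so this shape of tradeoff has a precedent.

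Those results concern the estimation of one number, and they do not constrain a learner whose model already occupies many more than $k$ bits. We need a bound that grows with $d$, holds for optimization, and allows positive pairs and reshuffling.

**Techniques that we borrow.** Bounding the Fisher information of a short message and then applying the van Trees inequality [19] follows Barnes, Han and Özgür [20]. Wu, Wang and Deng [21] use this route for streaming mean estimation. Our treatment of collisions within an epoch is in the spirit of Diakonikolas et al. [16]. Our treatment of information carried between epochs adapts the common-randomness reduction of Hadar et al. [22] for estimating correlations. The algorithm uses classical rejection sampling. Holding a few samples while others stream past also appears in [16, 17].

## 3 Optimizing the Global Contrastive Objective with Bounded Memory

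**Notations.** An *example* is a positive pair $(x,x^+)$: two independent augmented views of one random image. A view may include the index of its image. Let $z$ denote an independent view with the same law as $x$. The encoder $f_w$, with $w\in\mathcal W\subseteq\mathbb R^d$, outputs unit vectors. Define
$$s_w(x,z)=f_w(x)^\top f_w(z),\qquad r_w(x,z)=e^{(s_w(x,z)-1)/\tau}\in(0,1],\qquad g_w(x)=\mathbb E_z\,r_w(x,z).$$
Throughout, $0<\tau\le1/10$. The letters $c,C$ denote positive absolute constants.

### 3.1 The Objective and the Algorithms

Up to an additive constant, the global contrastive objective is
$$F(w)=-\mathbb E\,s_w(x,x^+)+\tau\,\mathbb E_x\ln g_w(x).\tag{1}$$
Here negatives come from all images. Section 4 treats the variants in [4] that exclude the anchor's own image.

An **$S$-bit algorithm** has a state in $\{0,1\}^S$. After each example, its new state is an arbitrary measurable function of the old state, the example, the time and a random seed. After $N$ examples it outputs $\hat w\in\mathcal W$ as a function of the state and the seed. It knows the encoder and $\tau$, and learns about the data only through the examples. Examples are independent unless we specify *reshuffled epochs*, in which each epoch visits the images in a fresh uniformly random order.

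We call a problem **well conditioned** if the following hold.

1. $\mathcal W$ is a closed convex subset of the unit ball, and $\|\nabla_ws_w(x,z)\|\le1$.
2. A view is a string of at most $d+2/\tau$ bits.
3. $\lambda I\preceq\nabla^2F\preceq6\lambda I$ on $\mathcal W$ for a known $\lambda\in(0,1]$, and $\nabla F$ vanishes at a point of $\mathcal W$.

As in [4], we measure error by $\mathbb E\|\nabla F(\hat w)\|^2$. On well-conditioned problems this is within a constant factor of $\lambda\,\mathbb E[F(\hat w)-\min F]$.

### 3.2 A Lower Bound for Small Memory

**Theorem 1.** *Let $d\ge1$, and let $n$ be even with $2\le n\le e^{1/\tau-2}$. There are an encoder with embedding dimension $3d+O(\tau^{-3})$ and a family of well-conditioned problems on $n$ images with the following property. Every $S$-bit algorithm that reads $N$ examples, independently or in reshuffled epochs, satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{c\,\tau^2}{1+(S/d)\lceil N/n\rceil\ln^2n}$$
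*on some problem in the family.*

**Remark.** Take $d\ge\max\{n,\tau^{-3}\}$. Then a view, an embedding, the parameters and SogCLR's table each occupy $O(d)$ machine words. So SimCLR and SogCLR with batch size $B$, and MoCo with batch and queue of total size $B$, all keep $O(Bd)$ words. The theorem bounds their error from below in terms of the product of batch size and number of epochs. This agrees qualitatively with the observation in [1] that longer training narrows the gap between batch sizes. For independent examples, repeating each image extends the theorem to arbitrarily large datasets.

In the construction every image has one hard negative, its twin. The minimizer encodes $d$ correlations between the features of twins. A single example reveals nothing about these correlations when the features are unknown. We show that a whole epoch adds only $O(S\ln^2n)$ Fisher information about all $d$ of them together.

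### 3.3 A Lower Bound for Unlimited Memory

**Theorem 2.** *For every $d\ge1$ there are an encoder and a family of well-conditioned problems such that every algorithm that reads $N$ examples satisfies*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{c\,\tau^2}{1+Ne^{-1/(4\tau)}}$$
*on some problem in the family.*

**Remark.** The obstacle here is a rare set of *hubs*: images that are the main negatives of most anchors.

### 3.4 An Anchor Dictionary and its Convergence

Let $1\le H\le\kappa$ be known numbers such that, for all $w$ and $z$,
$$\mathbb E_x\frac1{g_w(x)}\le\kappa,\qquad \mathbb E_x\frac{r_w(x,z)}{g_w(x)}\le H.\tag{2}$$
One may read $\kappa$ as the effective number of clusters, and $H$ as the largest influence of one negative.

> **Algorithm 1: gradient estimation at $w$**
>
> **Input:** dictionary size $B$ and number of anchors $Q$. Start with $v=0$ and an empty dictionary.
>
> Repeat the following round until $Q$ anchors have been loaded.
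>
> 1. Read an example $(x,x^+)$. If the dictionary has fewer than $B$ entries, then with probability $1/H$ load $x$ and subtract $\nabla s_w(x,x^+)$ from $v$.
> 2. Read another example and let $z$ be its first view. For each stored anchor $x$, independently with probability $r_w(x,z)$, add $\nabla s_w(x,z)$ to $v$ and release $x$ from the dictionary.
>
> **Output:** $v/Q$.

**Theorem 3.** *Assume $\|\nabla_ws_w\|\le G$. Algorithm 1 reads at most $2Q(\kappa/B+H)$ examples in expectation, and*
$$\mathbb E\|v/Q-\nabla F(w)\|^2\le G^2\Big(\frac{60}Q+\frac{2B^2}{Q^2}\Big).$$
*For every encoder and every data distribution, (2) holds with*
$$\kappa=\Big(1+\frac1\tau\Big)e^{1/\tau},\qquad H=\Big(1+\frac9{4\tau}\Big)e^{1/(4\tau)}.$$

**Corollary 1.** *Assume also that $F$ is $L$-smooth on $\mathcal W=\mathbb R^d$, not necessarily convex. Let $B\le\kappa/H$ and $\epsilon\le\min\{G,\sqrt L\}$. Gradient descent with Algorithm 1 ensures $\mathbb E\|\nabla F(\hat w)\|^2\le\epsilon^2$ for a random iterate $\hat w$. Its expected number of examples is*
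$$O\Big(\frac{LG^2\kappa}{B\epsilon^4}+\frac{LG\kappa}{\epsilon^3}\Big).$$

**Remark.** This bound does not involve $n$. It also does not need the assumption of [4, Theorem 2] that views of one image have close embeddings. We do not claim that its exponent of $\epsilon$ is optimal.

### 3.5 The Optimal Tradeoff

Let $\mathcal R(N,S)$ be the minimax value of $\mathbb E\|\nabla F(\hat w)\|^2$ in the following game. An adversary announces the encoder, $\mathcal W$ and $\lambda$. The learner chooses an $S$-bit algorithm that reads $N$ independent examples. The adversary then chooses data that make the problem well conditioned.

**Theorem 4.** *Let $d\ge1/\tau$ and $S=Bd$. Suppose that $B\ge C\ln N$ and $N\ge e^{1/\tau}\min\{B,e^{3/(4\tau)}\}$. With $V=e^{1/\tau}/B+e^{1/(4\tau)}$,*
$$c\,\tau^4\,\frac VN\ \le\ \mathcal R(N,S)\ \le\ \frac{C\ln^4N}{\tau^2}\,\frac VN .$$

**Remark.** Up to the displayed factors, the best worst-case use of memory is to store raw anchors. More memory helps until $B\approx e^{3/(4\tau)}$, and then stops helping. The condition on $N$ holds for all $B$ once $N\ge e^{7/(4\tau)}$. At $\tau=0.1$, the temperature used in [4], these two thresholds are about $1800$ and $4\times10^7$. These figures indicate scale only, since we have not optimized the polynomial factors.

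## 4 Extensions

**Other contrastive objectives.** The objectives V1 and V2 of [4] take negatives only from other images. V2 also averages over the anchor's augmentation inside the logarithm. The two-way objective of CLIP adds two copies of (1), with the roles of the two members of a pair exchanged.

**Corollary 2.** *The lower bounds on $\mathbb E\|\nabla F(\hat w)\|^2$ in Theorems 1 and 2 also hold for V1 and V2, with the constant $\varepsilon'$ of [4] set to zero, and for the two-way objective.*

Algorithm 1 applies to each direction of the two-way objective, because its analysis under (2) does not require anchors and negatives to share a law or an encoder. The explicit values of $\kappa$ and $H$ in Theorem 3 do require this. For two unrelated encoders one can take $\kappa=H=e^{2/\tau}$.

## 5 Conclusion

A small batch does not prevent convergence on the global contrastive objective, but in the worst case it must be paid for with examples. We have determined this cost, including its exponential dependence on the temperature.

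Our results concern the objective and not downstream accuracy. They do not cover algorithms that choose which image to read next. The exact rate for smaller $N$ and the optimal exponent of $\epsilon$ for nonconvex encoders remain open.

## Appendix A. Notations and Tools in the Proofs

Write $\beta=1/\tau\ge10$. Let $\alpha\in(0,1/8]$ be a small absolute constant, chosen below. In bounds of the form $C\alpha$, the constant $C$ does not depend on $\alpha$.

For any $n\le\lceil e^\beta\rceil$, there are unit vectors $\phi_1,\dots,\phi_n$ in dimension $O(\tau^{-3})$ with $|\phi_j^\top\phi_l|\le\tau$ for $j\ne l$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

**The encoder.** Both lower bounds use the following construction. Image $j\in[n]$ has a known unit vector $\psi_j$, a known sign $\chi_j$, and unknown means $\bar y_{j1},\dots,\bar y_{jd}\in[-1,1]$. A view is $x=(j,y)$, where $y\in\{\pm1\}^d$ has independent coordinates with these means.

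Let $\mathcal W=[-d^{-1/2},d^{-1/2}]^d$ and $\tilde w=\sqrt d\,w$. Put $p_k=(2+\tilde w_k)/8$ and $q_k=(4-3\tilde w_k^2)/8$. The numbers $p_k$, $q_k$ and $1-p_k-q_k$ are all at least $1/8$. Define the unit vectors
$$u_w(x)=\frac1{\sqrt d}\Big(\sqrt{p_k}\,y_k,\ \sqrt{q_k}\,\chi_j,\ \sqrt{1-p_k-q_k}\Big)_{k\le d},\qquad f_w(x)=\big(\sqrt{1-\alpha\tau}\,\psi_j,\ \sqrt{\alpha\tau}\,u_w(x)\big).$$
For $x=(j,y)$ and $z=(l,y')$, let $\ell=u_w(x)^\top u_w(z)$. Then
$$\frac{s_w(x,z)}\tau=(\beta-\alpha)\psi_j^\top\psi_l+\alpha\ell,\qquad \frac{\partial\ell}{\partial w_k}=\frac{\zeta_k}{8\sqrt d},\qquad \zeta_k=6\tilde w_k(1-\chi_j\chi_l)+y_ky_k'-1 .$$
Note that $|\zeta_k|\le14$.

Let $\mathbb E_+$ average over positive pairs. Let $\mathbb E_-$ average over an anchor and a negative drawn from the anchor's softmax distribution. Differentiating (1) gives
$$\frac{\partial F}{\partial w_k}=\frac{\alpha\tau}{8\sqrt d}\,\Psi_k,\qquad \Psi_k=\mathbb E_-\zeta_k-\mathbb E_+\zeta_k.\tag{3}$$

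Let $\omega$ be the row-stochastic matrix with $\omega_{jl}\propto\exp((\beta-\alpha)\psi_j^\top\psi_l)$. Define
$$\bar o=\frac1n\sum_{j,l}\omega_{jl}\mathbf 1[\chi_j\ne\chi_l],\qquad \bar\Psi_k=12\tilde w_k\bar o+\frac1n\sum_{j,l}\omega_{jl}\bar y_{jk}\bar y_{lk}-\frac1n\sum_j\bar y_{jk}^2 .$$

**Lemma 1.** *If $n\le\lceil e^\beta\rceil$ and $\bar o\ge1/3$, the problem is well conditioned with $\lambda=3\alpha\tau/8$. Moreover, for all $w$ and $\bar y$,*
$$\Big|\frac{\partial(\Psi_k-\bar\Psi_k)}{\partial\bar y_{lk}}\Big|\le C\alpha\,\delta_l,\qquad\text{where }\ \delta_l=\frac1n\Big(1+\sum_j\omega_{jl}\Big),\quad \sum_l\delta_l=2.\tag{4}$$

*Proof.* A view takes $d+\lceil\log_2n\rceil\le d+2\beta$ bits. Also $\|\nabla\ell\|\le7/4$, so $\|\nabla s_w\|\le1$.

Let $o=\mathbb E_-\mathbf 1[\chi_j\ne\chi_l]$. Since $|\ell|\le1$, we have $o\ge e^{-2\alpha}\bar o\ge1/4$. The Hessian $\nabla^2\ell=\frac34(1-\chi_j\chi_l)I$ vanishes on positive pairs. Hence
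$$\nabla^2F=\alpha\tau\Big(\tfrac32\,o\,I+\alpha\,\mathbb E_x\mathrm{Cov}_-(\nabla\ell\mid x)\Big),$$
which lies between $\frac38\alpha\tau I$ and $2\alpha\tau I$. Furthermore $|\Psi_k-12\tilde w_ko|\le2$. So $\Psi_k$ has the sign of $\tilde w_k$ on the faces $\tilde w_k=\pm1$, and the minimizer is interior.

For (4), fix an anchor $(j,y)$. Write $\langle\varphi\rangle=\sum_l\omega_{jl}\,\mathbb E[\varphi(l,y')]$, where $(l,y')$ is a view of image $l$. Let $\Delta=e^{\alpha\ell}-1$, so $|\Delta|\le2\alpha\le1/4$. The softmax mean of $\zeta_k$ equals
$$\langle\zeta_k\rangle+\frac{\langle\Delta\zeta_k\rangle-\langle\Delta\rangle\langle\zeta_k\rangle}{1+\langle\Delta\rangle}.$$
Averaging the first term over anchors and subtracting $\mathbb E_+\zeta_k$ gives $\bar\Psi_k$.

The fraction has absolute value at most $C\alpha$. Since $|\partial\langle\varphi\rangle/\partial\bar y_{lk}|\le\omega_{jl}\sup|\varphi|$, its derivative in $\bar y_{lk}$ has absolute value at most $C\alpha\omega_{jl}$. When we average over anchors, the law of $y$ depends on $\bar y_{lk}$ only for $j=l$. This contributes at most $C\alpha/n$ more. ∎

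The next lemma is the van Trees argument [19], applied directly to the gradient. Suppose that the means $\bar y_{jk}$ depend smoothly on $h_k$, where $h\in[-\frac12,\frac12]^d$. They may also depend on a random variable $\theta$ whose law does not depend on $h$. Let $\hat w$ be a function of a finite random variable $M$ with law $P(\cdot\mid\theta,h)$, smooth in $h$. Put
$$J(h)=\mathbb E\,\|\nabla_h\ln P(M\mid\theta,h)\|^2 .$$

**Lemma 2.** *Suppose that $J(h)\le J$ and $\mathbb E[(\partial_{h_k}\Psi_k)(\hat w)]\ge1/20$ for all $h$ and $k$, where the derivative is taken at fixed $w$. Then, for some $(\theta,h)$,*
$$\mathbb E\|\nabla F(\hat w)\|^2\ge\frac{c\,\alpha^2\tau^2}{1+J/d}.$$

*Proof.* Draw $h$ from the density $\Pi(h)=\prod_k2\cos^2(\pi h_k)$. This density vanishes on the boundary, and $\mathbb E\|\nabla\ln\Pi\|^2=4\pi^2d$. Integrating by parts in each $h_k$ and applying Cauchy–Schwarz gives
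$$\frac d{20}\le\sum_k\mathbb E\,\partial_{h_k}\Psi_k=-\mathbb E\big[\Psi^\top\nabla_h\ln(P\,\Pi)\big]\le\sqrt{\mathbb E\|\Psi\|^2\,(2J+8\pi^2d)} .$$
By (3), the claim holds on average over $(\theta,h)$. ∎

We also use two standard consequences of the entropy inequality.

**Lemma 3.** *Let $\mathbf a$ be a standard Gaussian vector, and let $M$ be a jointly distributed random variable with at most $2^S$ values.*

*(i) $\mathbb E\|\mathbb E[\mathbf a\mid M]\|^2\le2S$.*

*(ii) If $0\preceq\Sigma_m\preceq I$ and $\operatorname{tr}\Sigma_m\le2S$ for every $m$, then $\mathbb E[\mathbf a^\top\Sigma_M\mathbf a]\le8S$.*

*Proof.* Let $i_m=-\ln\Pr(M=m)$, so $\mathbb E\,i_M\le S$. Jensen's inequality gives
$$\mathbb E[\varphi(\mathbf a)\mid M=m]\le i_m+\ln\mathbb E\,e^{\varphi(\mathbf a)}.$$
For (i), take $\varphi(\mathbf a)=u^\top\mathbf a$ with $u=\mathbb E[\mathbf a\mid M=m]$. This gives $\|u\|^2\le2i_m$. For (ii), take $\varphi(\mathbf a)=\mathbf a^\top\Sigma_m\mathbf a/4$. Then $\ln\mathbb E\,e^\varphi=-\frac12\ln\det(I-\Sigma_m/2)\le\frac12\operatorname{tr}\Sigma_m\le S$. In both cases, average over $m$. ∎

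## Appendix B. Proof of Theorem 1

### B.1 The hard problems

Split the images into $n/2$ pairs of twins $\{j,j'\}$. Give the two twins in pair $i$ the vector $\psi=\phi_i$ and opposite signs $\chi$.

Before normalization, scale row $j$ of $\omega$ so that $j$ and $j'$ have weight $1$. Every other image then has weight at most $e^{-(\beta-\alpha)(1-\tau)}\le e^{2-\beta}\le1/n$. Hence $\omega_{jj'}\ge1/3$, and Lemma 1 applies.

Let $A$ be the $n\times n$ permutation matrix that exchanges twins. It is symmetric and has zero diagonal. Let $\theta\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. Define $\mu$ column by column, and then the means, by
$$\mu_{\cdot k}=(I+h_kA)^{1/2}\theta_{\cdot k},\qquad \bar y_{jk}=\mathbb E_{Z\sim N(0,2)}\operatorname{sign}(\mu_{jk}+Z).$$

We check the derivative condition of Lemma 2 by averaging over $\theta$.

- Each $\mu_{jk}$ is standard Gaussian, so $\mathbb E\,\bar y_{jk}^2$ does not depend on $h$.
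- If $l\notin\{j,j'\}$, independence and symmetry give $\mathbb E\,\bar y_{jk}\bar y_{lk}=0$.
- Centered jointly Gaussian variables with correlation $\rho$ have sign correlation $\frac2\pi\arcsin\rho$. Hence $\mathbb E\,\bar y_{jk}\bar y_{j'k}=\frac2\pi\arcsin(h_k/3)$.

The derivative $\partial_{h_k}\bar\Psi_k$ does not depend on $w$. Its expectation is therefore at least $\frac13\cdot\frac2{3\pi}>\frac1{15}$.

Also $|\partial_{h_k}\bar y_{jk}|\le C(|\theta_{jk}|+|\theta_{j'k}|)$. By (4), it follows that $\mathbb E\sup_w|\partial_{h_k}(\Psi_k-\bar\Psi_k)|\le C\alpha$. For small enough $\alpha$ this is at most $1/60$, so the condition holds for every $\hat w$.

Now consider the Gaussian stream
$$(I_t,Y_t),\qquad Y_t=\mu_{I_t\cdot}+\xi_t\in\mathbb R^d,\qquad \xi_t\sim N(0,I_d),\tag{5}$$
where $I_t$ is the index of the $t$-th image. If $\xi'_t\sim N(0,I_d)$ is independent, then $\xi_t+\xi_t'$ and $\xi_t-\xi_t'$ are independent $N(0,2I_d)$ vectors. So the two views $(I_t,\operatorname{sign}(Y_t\pm\xi_t'))$ have exactly the law of an example.

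Include the $\xi_t'$ in the seed, and fix the seed. We obtain a deterministic $S$-bit algorithm for the stream (5). Lemma 4 below bounds its Fisher information. The proof of Lemma 2 then bounds its error averaged over $(\theta,h)$. Averaging over the seed proves Theorem 1.

### B.2 The information retained in memory

**Lemma 4.** *For every deterministic $S$-bit algorithm on the stream (5), the final state satisfies $J(h)\le CS\lceil N/n\rceil\ln^2n$ for all $h\in[-\frac12,\frac12]^d$.*

The constant does not depend on $d$. This is the source of the factor $S/d$ in Theorem 1.

*Proof.* Pad the stream with ignored examples so that it consists of $\lceil N/n\rceil$ blocks of length $n$. Under reshuffling, these blocks are the epochs. In both sampling models, different blocks have independent indices and noises.

**Step 1: reduction to one direction.** For any vector $u$, the average of $(\sigma^\top u)^2$ over $\sigma\in\{\pm1\}^d$ is $\|u\|^2$. It therefore suffices to bound $\mathbb E(\sigma^\top\nabla_h\ln P)^2$ for each fixed $\sigma$.

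View $\theta$ as a vector in $\mathbb R^{nd}$. Define two commuting symmetric operators, acting column by column:
$$K=\bigoplus_k(I+h_kA)^{1/2},\qquad \Lambda=\bigoplus_k\frac{\sigma_k}2A(I+h_kA)^{-1}.$$
Then $\|K\|^2\le3/2$ and $\|\Lambda\|\le1$. We have $\mu=K\theta$, and the derivative of $\mu$ in direction $\sigma$ is $K\Lambda\theta$.

Let $\Phi_t:\mathbb R^{nd}\to\mathbb R^d$ send $\theta$ to row $I_t$ of $K\theta$, so that $Y_t=\Phi_t\theta+\xi_t$. Since $K\Lambda K=\bigoplus_k\sigma_kA/2$ and $A$ has zero diagonal,
$$\Phi_t\Lambda\Phi_t^\top=0.\tag{6}$$
Differentiating the Gaussian likelihood shows that, for the final state $M_{\rm end}$,
$$\sigma^\top\nabla_h\ln P(M_{\rm end}\mid\theta,h)=\mathbb E\Big[\sum_t\xi_t^\top\Phi_t\Lambda\theta\ \Big|\ \theta,M_{\rm end}\Big].$$

**Step 2: reduction to one block.** Consider a block with initial state $M$ and final state $M'$. Let $D$ be its contribution to the last sum, and let $D_-$ be the contribution of earlier blocks. Given $(\theta,M)$, the state $M'$ is independent of $D_-$. Thus
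$$\mathbb E[D_-+D\mid\theta,M,M']=\mathbb E[D_-\mid\theta,M]+\mathbb E[D\mid\theta,M,M'].$$
The two terms are orthogonal, because $\mathbb E[D\mid\theta,M]=0$. By Jensen's inequality,
$$\mathbb E\big(\mathbb E[D_-+D\mid\theta,M']\big)^2\le\mathbb E\big(\mathbb E[D_-\mid\theta,M]\big)^2+\mathbb E\big(\mathbb E[D\mid\theta,M,M']\big)^2.$$

Number the steps of this block $1,\dots,n$. Write $\mathbf I=(I_1,\dots,I_n)$, and let $\mathcal H$ be the $\sigma$-field generated by $(\theta,\mathbf I,M,M')$. By induction over blocks, it suffices to prove
$$\mathbb E\big(\mathbb E[D\mid\mathcal H]\big)^2\le CS\ln^2n.\tag{7}$$

Stack the $\Phi_t$, $\xi_t$ and $Y_t$ of the block into $\Phi$, $\xi$ and $Y$. Put $W=\Phi^\top\xi$. Then
$$D=\theta^\top\Lambda W=W^\top\Lambda W+R,\qquad R=(\theta-W)^\top\Lambda W.$$

Let $\nu$ be the largest multiplicity of an index in the block, and put $\gamma=3\nu/2$. Then $\|\Phi\|^2\le\gamma$. Under reshuffling, $\nu=1$. For independent indices, $\Pr(\nu\ge i)\le n/i!$. In both cases $\mathbb E\gamma^2\le C\ln^2n$.

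**Step 3: the term $W^\top\Lambda W$.** Let $W_t=\sum_{i\le t}\Phi_i^\top\xi_i$ and $U_t=\frac12W_t^\top\Lambda W_t$. By (6),
$$U_t=U_{t-1}+\xi_t^\top\Phi_t\Lambda W_{t-1}.$$
Let $M_t$ be the state after step $t$. Let $\hat U_t$ and $\hat W_t$ be the conditional expectations of $U_t$ and $W_t$ given $(\theta,\mathbf I,M,M_t)$. Since $\xi_t$ is fresh,
$$\mathbb E[U_t\mid\theta,\mathbf I,M,M_{t-1},\xi_t]=\hat U_{t-1}+\xi_t^\top\Phi_t\Lambda\hat W_{t-1}.$$
These conditioning variables determine $M_t$, and the two terms on the right are orthogonal. Hence
$$\mathbb E\,\hat U_t^2\le\mathbb E\,\hat U_{t-1}^2+\mathbb E\|\Phi_t\Lambda\hat W_{t-1}\|^2.$$

The vector $\hat W_{t-1}$ is a function of $(\theta,M,I_1,\dots,I_{t-1},M_{t-1})$ only. Given these variables, $I_t$ takes any one value with probability at most $\eta_t$. Here $\eta_t=1/n$ for independent indices, and $\eta_t=1/(n-t+1)$ under reshuffling. Since $\Phi_t\Lambda\hat W_{t-1}$ is row $I_t$ of $K\Lambda\hat W_{t-1}$,
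$$\mathbb E\|\Phi_t\Lambda\hat W_{t-1}\|^2\le\tfrac32\eta_t\,\mathbb E\|\hat W_{t-1}\|^2\le3\eta_tS\,\mathbb E\gamma .$$
The last step uses $\|\Phi\|^2\le\gamma$ and Lemma 3(i), applied to $(\xi_1,\dots,\xi_{t-1})$ and $M_{t-1}$ conditionally on $(\theta,\mathbf I,M)$.

Since $\sum_t\eta_t\le1+\ln n$, we get $\mathbb E\,\hat U_n^2\le CS\ln^2n$. Finally, $\mathbb E[W^\top\Lambda W\mid\mathcal H]=2\hat U_n$.

**Step 4: the term $R$.** Condition on $\mathbf I$ throughout this step. Let $\rho=\sqrt{\gamma/(1+\gamma)}$ and $\delta=1-\rho$. Then $\rho/\delta\le2(1+\gamma)\le4\gamma$.

Let $\Omega$ collect the indices and noises of the earlier blocks. Independently of $\Omega$ and of each other, take
$$\mathbf a,\mathbf b\sim N(0,I),\qquad \mathbf c\sim N(0,\rho I),\qquad \mathbf z\sim N(0,I-\Phi\Phi^\top/\gamma).$$
We realize $(\theta,Y)$ as
$$\theta=\mathbf c+\sqrt\delta\,\mathbf a,\qquad Y=\rho^{-1}\Phi(\mathbf c+\sqrt\delta\,\mathbf b)+\mathbf z.$$
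To check the law, write
$$\xi=Y-\Phi\theta=\Phi Z+\mathbf z,\qquad Z=\frac\delta\rho\,\mathbf c+\frac{\sqrt\delta}\rho\,\mathbf b-\sqrt\delta\,\mathbf a.$$
The vector $\theta$ is standard Gaussian. The vector $Z$ is uncorrelated with $\theta$ and has covariance $(\rho^{-2}-1)I=I/\gamma$. So $\xi$ is standard Gaussian and independent of $\theta$, as required.

Gaussian conditioning now gives
$$\mathbb E[\mathbf a\mid\theta,\xi]=\sqrt\delta\,(\theta-W),\qquad \mathbb E[\mathbf b\mid\theta,\xi]=\frac{\sqrt\delta}\rho W,\qquad \mathrm{Cov}(\mathbf a,\mathbf b\mid\theta,\xi)=\frac\delta\rho\,\Phi^\top\Phi.$$
By (6), $\operatorname{tr}(\Lambda\Phi^\top\Phi)=0$. Therefore $R=\frac\rho\delta\,\mathbb E[\mathbf a^\top\Lambda\mathbf b\mid\theta,\xi,\Omega]$. Since $(\theta,\xi,\Omega)$ determines $M$ and $M'$,
$$\mathbb E[R\mid\mathcal H]=\frac\rho\delta\,\mathbb E[\mathbf a^\top\Lambda\mathbf b\mid\mathcal H].\tag{8}$$

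Condition also on $\mathbf c$. Then $M$ is a function of $(\mathbf a,\Omega)$, while $Y$ is a function of the independent pair $(\mathbf b,\mathbf z)$. For each state $m$, let $M'_m$ be the state reached at the end of the block when it starts from $m$. Define
$$\hat{\mathbf b}_m=\mathbb E[\mathbf b\mid M_m'],\qquad \Sigma_m=\Lambda\,\mathbb E[\hat{\mathbf b}_m\hat{\mathbf b}_m^\top]\,\Lambda.$$
Jensen's inequality gives $\Sigma_m\preceq I$, and Lemma 3(i) gives $\operatorname{tr}\Sigma_m\le2S$. By independence,
$$\mathbb E[\mathbf a^\top\Lambda\mathbf b\mid\mathbf a,\Omega,M']=\mathbf a^\top\Lambda\hat{\mathbf b}_M .$$
The second moment of this quantity is $\mathbb E[\mathbf a^\top\Sigma_M\mathbf a]$, which is at most $8S$ by Lemma 3(ii).

The variables $(\mathbf I,\mathbf c,\mathbf a,\Omega,M')$ determine $(\theta,\mathbf I,M,M')$. So (8) and Jensen's inequality give
$$\mathbb E\big(\mathbb E[R\mid\mathcal H]\big)^2\le128\,S\,\mathbb E\gamma^2\le CS\ln^2n.$$
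Together with Step 3, this proves (7). ∎

## Appendix C. Proof of Theorem 2

Take $n=\lceil e^\beta\rceil$ images, of which $\lceil4ne^{-\beta/4}\rceil$ are hubs. Since $\beta\ge10$, the fraction $p$ of hubs satisfies
$$4e^{-\beta/4}\le p\le\min\{1/3,\ 5e^{-\beta/4}\}.$$
Let $e_0$ be a unit vector orthogonal to all $\phi_j$. Use the encoder of Appendix A with these choices:

- A hub has $\psi_j=e_0$, $\chi_j=-1$ and $\bar y_{jk}=h_k$.
- An ordinary image has $\psi_j=\frac12e_0+\frac{\sqrt3}2\phi_j$, $\chi_j=1$ and $\bar y_{jk}=1$.

For an ordinary anchor $j$, consider the weights $\frac1n\exp((\beta-\alpha)\psi_j^\top\psi_l)$. The hubs have total weight $pe^{(\beta-\alpha)/2}\ge3.7e^{\beta/4}$. The ordinary images, including $j$, have total weight at most $1+e^{\beta/4+3/4}\le3.2e^{\beta/4}$. So row $j$ of $\omega$ puts mass at least $1/2$ on hubs. Hence $\bar o\ge(1-p)/2\ge1/3$, and Lemma 1 applies.

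The ordinary rows contribute at least $(1-p)/2\ge1/3$ to $\partial_{h_k}\bar\Psi_k$. A hub row $j$ contributes
$$\frac1n(1-2h_k)\sum_{l\text{ ordinary}}\omega_{jl}\ge0.$$
By (4), $\partial_{h_k}\Psi_k\ge1/3-C\alpha\ge1/20$ for small enough $\alpha$.

Fix the seed and let $M$ be the whole sample. Only a hub example carries information about $h_k$, through two independent signs of mean $h_k$. Therefore
$$J(h)=\sum_k\frac{2pN}{1-h_k^2}\le3pNd.$$
Applying the proof of Lemma 2 and averaging over the seed gives the theorem. ∎

## Appendix D. Proof of Theorem 3

We omit the subscript $w$. Let $\bar v(x)=\mathbb E_z[r(x,z)\nabla s(x,z)]/g(x)$, so that
$$\nabla F=\mathbb E[\bar v(x)-\nabla s(x,x^+)].$$
The decision to load an example does not depend on that example. Hence the loaded pairs $(x_i,x_i^+)$, $i\le Q$, are independent and have the data distribution.

For the analysis, continue the process without further loads until the dictionary is empty. Call the resulting sum $v^\circ$. Then $\|v-v^\circ\|\le BG$.

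**Number of examples.** Anchor $x_i$ stays for a geometric number of rounds with mean $1/g(x_i)$. The expected total stay is at most $Q\kappa$, so at most $Q\kappa/B$ rounds begin with a full dictionary, in expectation. Every other round of the algorithm loads an anchor with probability $1/H$, so there are $QH$ such rounds in expectation. Each round reads two examples.

**Error.** Let $\mathcal A_t$ be the dictionary after the loading step of round $t$. Let $z_t$ be that round's negative, and let $n_t$ be the number of anchors it releases. Then
$$v^\circ-Q\nabla F=\sum_{i\le Q}\big(\bar v(x_i)-\nabla s(x_i,x_i^+)-\nabla F\big)+\sum_t\sum_{i\in\mathcal A_t}\mathbf 1[i\text{ is released at }t]\big(\nabla s(x_i,z_t)-\bar v(x_i)\big).$$
The first sum has second moment at most $4G^2Q$. The second is a bounded martingale in $t$, by the definition of $\bar v$. Its second moment is at most
$$4G^2\,\mathbb E\sum_tn_t^2=4G^2(Q+2\,\mathbb E X),$$
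where $X$ counts the unordered pairs of anchors released in the same round.

To bound $\mathbb EX$, suppose that $x$ is loaded while $x_i$ is stored. Let $b=\mathbb E_z[r(x_i,z)r(x,z)]$, and note that $b\le g(x_i)$. The two anchors are released together with probability
$$\frac b{g(x_i)+g(x)-b}\le\frac b{g(x)}.$$
By (2), the average of the right side over the fresh anchor $x$ is at most $Hg(x_i)$. A round loads an anchor with probability at most $1/H$. Therefore
$$\mathbb EX\le\mathbb E\sum_t\sum_{i\in\mathcal A_t}g(x_i)=\mathbb E\sum_tn_t=Q.$$
By the triangle inequality in $L^2$,
$$\mathbb E\|v-Q\nabla F\|^2\le G^2\big((2+\sqrt{12})\sqrt Q+B\big)^2\le G^2(60Q+2B^2).$$

**The values of $\kappa$ and $H$.** We use the following inequality twice.

**Lemma 5.** *Let $P$ be a probability measure on the ball of radius $R$ about the origin, and let $Z(u)=\int e^{\beta u^\top u'}dP(u')$. Then $\int dP/Z\le1+\beta R^2$.*

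*Proof.* Let $E=\{Z\le t\}$ have positive measure, and let $\bar u$ be the conditional mean of $P$ on $E$. Jensen's inequality gives
$$tP(E)\ge\int_E\int_Ee^{\beta u^\top u'}dP\,dP\ge P(E)^2e^{\beta\|\bar u\|^2}\ge P(E)^2.$$
Hence $P(1/Z\ge y)\le1/y$ for all $y>0$. Also $1/Z\le e^{\beta R^2}$. Integrating the tail proves the claim. ∎

Let $P$ be the law of the embeddings. Since $g=e^{-\beta}Z$, Lemma 5 with $R=1$ gives the value of $\kappa$.

For $H$, fix a unit vector $z$ and put $\tilde u=u-z/2$. Then
$$u^\top u'=\tilde u^\top\tilde u'+\tfrac12u^\top z+\tfrac12u'^\top z-\tfrac14 .$$
Let $P'$ be the probability measure proportional to $e^{\beta u^\top z/2}dP(u)$. Its normalizing constant cancels in the identity
$$\int\frac{e^{\beta u^\top z}}{Z(u)}\,dP(u)=e^{\beta/4}\int\frac{dP'(u)}{\int e^{\beta\tilde u^\top\tilde u'}dP'(u')}.$$
The left side is the second quantity in (2). Lemma 5, applied to the law of $\tilde u$ under $P'$ with $R=3/2$, gives the value of $H$. ∎

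## Appendix E. Proof of Corollary 1

Take $Q=\lceil C(G^2/\epsilon^2+BG/\epsilon)\rceil$. By Theorem 3, the estimation error $e_t$ at each iterate satisfies $\mathbb E\|e_t\|^2\le\epsilon^2/2$. With step size $1/L$, smoothness gives
$$F(w_{t+1})\le F(w_t)-\frac1{2L}\|\nabla F(w_t)\|^2+\frac1{2L}\|e_t\|^2 .$$
The values of $F$ lie in $[-3,1]$. After $T=\lceil16L/\epsilon^2\rceil$ steps, the average of $\mathbb E\|\nabla F(w_t)\|^2$ is therefore at most $8L/T+\epsilon^2/2\le\epsilon^2$. Since $H\le\kappa/B$, each step reads at most $4Q\kappa/B$ examples in expectation. ∎

## Appendix F. Proof of Theorem 4

**Lower bound.** Apply Theorem 1 with the largest even $n\le e^{\beta-2}$. Since $N\ge n$ and $\ln n\le\beta$, it gives $\mathcal R\ge c\tau^4e^\beta/(BN)$. Theorem 2 gives $\mathcal R\ge c\tau^2e^{\beta/4}/N$. Take the larger of the two.

**Upper bound.** Use Algorithm 1 with the values of $\kappa$ and $H$ from Theorem 3, and with
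$$B'=\min\{\lfloor B/8\rfloor,\lceil e^{3\beta/4}\rceil\}\ \text{ slots},\qquad Q=\Big\lfloor\frac{cN}{\beta V\ln^2N}\Big\rfloor .$$
Then $\kappa/B'+H\le C\beta V$. If $Q=0$, the claim follows from $\|\nabla F\|\le2$. Assume that $Q\ge1$.

*A fixed sample budget.* Abort a call that needs more than $4Q(\kappa/B'+H)$ examples. By Markov's inequality, a call finishes with probability at least $1/2$. Conditioning on this event at most doubles its mean squared error. Use the first call that finishes among $\lceil\log_2N\rceil$ attempts, and return zero if none does.

Run $T=\lceil6\ln N\rceil$ steps of projected gradient descent with these estimates and step size $1/L$, where $L=6\lambda$. For small enough $c$, this reads at most $N$ examples.

*Finite memory.* A slot takes at most $4d$ bits, so the dictionary takes at most $S/2$ bits. Round each iterate to a $1/N$-net of $\mathcal W$. After each example, round $v$ to an $N^{-2}$-net of the ball of radius $3N$. This changes each estimate by at most $1/N$ and does not affect loads or releases. The iterate, $v$ and the counters take $O(d\ln N)$ bits, which is at most $S/2$.

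*Error.* We have $B'V\le Ce^\beta$ and $B'e^\beta\le2N$, so $B'^2V\le CN$. The error $e_t$ of each estimate therefore satisfies
$$\mathbb E\|e_t\|^2\le C\Big(\frac1Q+\frac{B'^2}{Q^2}+\frac1N\Big)\le C\beta^2\ln^4N\cdot\frac VN .$$
Let $w^*\in\mathcal W$ satisfy $\nabla F(w^*)=0$. The Hessian bounds and the nonexpansiveness of projection give
$$\|w_{t+1}-w^*\|\le\tfrac56\|w_t-w^*\|+\|e_t\|/L+1/N.$$
Iterate this inequality in $L^2$, and use $\|\nabla F(w_T)\|\le L\|w_T-w^*\|$ with $L\le6$. We obtain
$$\mathbb E\|\nabla F(w_T)\|^2\le C\big(\max_t\mathbb E\|e_t\|^2+N^{-2}\big),$$
which is the stated bound. ∎

## Appendix G. Proof of Corollary 2

For V1, set $\omega_{jj}=0$ and renormalize the rows. This only increases the weight of the twin in Appendix B, and the weight of the hubs in the ordinary rows of Appendix C. The proofs are otherwise unchanged.

For V2, use the same $\omega$, and let $\langle\cdot\rangle$ in Lemma 1 average also over the view of the anchor image $j$. The covariance in the Hessian is then conditional on $j$, with the same bound. The derivative of the fraction in row $j$ has absolute value at most $C\alpha(\omega_{jl}+\mathbf 1[j=l])$. Averaging over $j$ gives (4) again.

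For the two-way objective, use $f_w$ for both modalities and take $(x,x^+)$ as the paired data. The objective is then $2F$ plus a constant. ∎
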